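# Local Volatility from One Maturity and a Moving Spot: Uniqueness up to a Change of Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether movements of the underlying price can replace missing maturities in the calibration of Dupire's model. The local volatility is one function of time and strike, common to all spots, measurable and bounded between positive constants. We prove that exact call prices for a single maturity, all strikes, and spots in an arbitrarily small interval determine it, in forward variables, up to a deterministic change of clock. This ambiguity is unavoidable, and the term structure of one call removes it. For smooth volatilities with bounded derivatives, it suffices to record the prices of one expiry along an arbitrarily short piece of a typical price path. Both results rest on a rigidity theorem: a time-inhomogeneous diffusion on the line with two-sided Gaussian bounds is determined by its transition density from time $0$ to time $T$, up to changes of clock and of state variable.

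**Keywords:** Local Volatility Calibration, Online Estimation, Identifiability, Total Positivity, Non-Intersecting Bridges.

## 1 Introduction

In Dupire's model [9], the price of a European call with maturity $t$ and strike $K$, quoted at spot $S$, solves
$$
C_t=\tfrac12\sigma^2(t,K)K^2C_{KK},\qquad C|_{t=0}=(S-K)^+ .\tag{1}
$$
We use forward variables, as for options on futures. A known constant carry $b$ is removed by the substitution $K\mapsto Ke^{bt}$. Solving (1) for $\sigma$ requires a continuum of maturities. Regularized versions of this inversion are studied in [8, 10].

Albani and Zubelli [1] proposed to use also the prices that arrive as the spot moves. They attach a volatility surface and a complete price surface to each spot, and regularize the whole family at once. They close with a difficulty of futures markets: each contract offers one curve of option prices, rather than a surface.

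This raises the question studied here: *can the motion of the spot supply the information carried by the missing maturities?* Some link between different spots is needed, since otherwise the problems decouple. We use the link in Dupire's model itself, namely that one function $\sigma(t,K)$ serves for all spots.

There is an evident obstruction. If $\theta$ is an increasing bi-Lipschitz bijection of $[0,T]$, then $\sigma^2(t,K)$ and $\theta'(t)\sigma^2(\theta(t),K)$ give the same prices at maturity $T$. Our contributions show that there is no other.

Firstly, for measurable volatilities bounded between positive constants, the prices at maturity $T$, for all strikes and for spots in any open interval, determine the surface up to $\theta$ (Theorem 3). No continuity, smallness or asymptotic behavior is assumed.

Secondly, for smooth volatilities with bounded derivatives in time and log-strike, the interval of spots can be replaced by a short piece of one realized price path (Theorem 4).

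Thirdly, one transition density determines a diffusion on the line with Gaussian bounds, up to changes of clock and of state variable (Theorem 2).

Earlier results with few maturities keep the spot fixed and restrict the time dependence. Bouchouev and Isakov [5] treat time-independent volatility under additional a priori information. Isakov [14] treats a linearized problem with two maturities and variance affine in time.

Theorem 2 solves an initial-to-final inverse problem, in the sense introduced by Caro and Ruiz [6] for the Schrödinger equation. The closest result we know is that of Alberola, Aroua and Caro [2]. They recover a super-exponentially decaying zeroth-order coefficient of the heat equation, in dimension at least two, from all initial states. Feizmohammadi [12] recovers smooth time-dependent principal coefficients from lateral boundary data, in dimension at least two, under a geometric hypothesis. Here the unknown is a rough, non-decaying principal coefficient in one dimension, and data and unknown both depend on two variables.

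The last two works use exponentially growing solutions. We use minors of the data, which by the Karlin–McGregor formula [15] describe bridges conditioned not to meet. Our main tool, Theorem 1, says that in any nontrivial limit the lowest bridge degenerates to a vertical half-line, which we call a needle. Needles can be placed anywhere, and they let the data probe intermediate times. Resampling and monotone comparison of bridges are borrowed from the Brownian theory of Corwin and Hammond [7]. Reading the factors of a totally positive matrix from its minors, as in [4], is a finite-dimensional analogue.

Section 2 expresses prices through a transition density. Section 3 studies its minors, and Section 4 constructs the needles. Section 5 solves the inverse problem. Three technical lemmas are proved in Appendix A.

## 2 Preliminaries

Let $D=(0,T)\times\mathbb R$ and fix $0<a_1\le a_2$. Denote by $\mathcal Q$ the set of measurable functions $a$ on $D$ with $a_1\le a\le a_2$.

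With $y=\log K$ and $a(t,y)=\frac12\sigma^2(t,e^y)$, equation (1) becomes $u_t=a(u_{yy}-u_y)$. Thus $v=-u_y$ satisfies
$$
v_t=\big(a(v_y-v)\big)_y,\qquad v(0,y)=e^y\mathbf 1_{\{y<\log S\}}.\tag{2}
$$
This problem has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$. The price $u=\int_y^\infty v$ is the usual solution of Dupire's equation, with $u_t,u_y,u_{yy}\in L^2(D)$.

**Definition 1.** A *Gaussian kernel* is a continuous function $p(s,x;t,y)$, $0\le s<t\le T$, which is a probability density in $y$, satisfies the Chapman–Kolmogorov equation, and obeys, for some $\Lambda$,
$$
\frac{e^{-\Lambda(x-y)^2/(t-s)}}{\Lambda\sqrt{t-s}}\le p(s,x;t,y)\le\frac{\Lambda\, e^{-(x-y)^2/(\Lambda(t-s))}}{\sqrt{t-s}}.\tag{3}
$$

By Aronson's theory [3], equation (2) has a continuous fundamental solution $p$ satisfying (3) and the Chapman–Kolmogorov equation. It represents the solutions of at most exponential growth, both of the equation and of its adjoint. Constants solve the adjoint, so $p$ is a Gaussian kernel. Since $e^y$ solves the equation,
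$$
\int e^xp(s,x;t,y)\,dx=e^y.\tag{4}
$$
The call price quoted at date $s$ and spot $S$ is
$$
C(s,S;t,K)=\int_{-\infty}^{\log S}\int_{\log K}^\infty e^xp(s,x;t,y)\,dy\,dx.\tag{5}
$$
Thus $p=-K\partial_S\partial_KC$. This kernel describes an auxiliary diffusion, rather than the asset itself.

## 3 The Forward Operator and Its Minors

In this section and the next, $p$ is any Gaussian kernel. The forward operator sends $p$ to
$$
P(x,y):=p(0,x;T,y).
$$
The letters $A,c$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

By (3) and Kolmogorov's criterion, $p$ defines a Feller process with continuous paths. It also defines continuous Markov bridges between any two space-time points at different times. The bridge laws are tight when the endpoints stay bounded.

**Lemma 1.** *Let $Y$ be the bridge from $(s,x)$ to $(t,y)$. Put $h=t-s$ and $R=|x-y|$.*

*(a) For $0<\delta\le h$ and $d>0$,*
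$$
\mathbb P\Big(\max_{[t-\delta,t]}|Y-y|\ge d\Big)\le A\exp(AR^2/h-cd^2/\delta).
$$
*The same bound holds for $\max_{[s,s+\delta]}|Y-x|$.*

*(b) The bridge stays at distance less than $\omega$ from its chord with probability at least $\exp\big(-A(1+R^2/h+h/\omega^2)\big)$.*

**Definition 2.** An *ensemble* on $[s,t]$ consists of independent bridges with strictly ordered endpoints, conditioned on the event $f<X_1<\dots<X_n<g$, assumed to have positive probability. We call the $X_j$ its *lines*. The *floor* $f$ and the *ceiling* $g$ are continuous functions. They are absent unless mentioned.

Ensembles have the *Gibbs property*: given everything else, consecutive lines on a subinterval form an ensemble whose floor and ceiling are the neighboring lines.

The Karlin–McGregor theorem [15] says that independent bridges from $x_1<\dots<x_n$ to $y_1<\dots<y_n$ avoid one another with probability
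$$
\frac{\det[p(s,x_i;t,y_j)]}{\prod_i p(s,x_i;t,y_i)}.\tag{6}
$$
To obtain this for every choice of endpoints, apply the theorem up to time $t'<t$ and let $t'\uparrow t$. By Lemma 1(b), all these determinants are positive.

The law of an ensemble without floor or ceiling depends weakly continuously on its endpoints. Indeed, its finite-dimensional densities are products and quotients of such determinants, and tightness is inherited from the bridges.

**Lemma 2.** *Raising the endpoints, the floor or the ceiling raises an ensemble in stochastic order. Moreover, without floor or ceiling, for every closed time interval $I$ and level $r$,*
$$
\mathbb P\big(\min_I X_m<r\big)\le\mathbb P\big(\min_I X_1<r\big)^m.\tag{7}
$$

The first of two key estimates says that a few lines cannot turn sharply unless other lines force them to.

**Proposition 1.** *Consider an ensemble of at most $m$ lines on $[t-h,t]$. Suppose its ceiling and final points are at least $r$, and its initial points are at least $r-R$, where $R\ge0$. Then, for $0<\delta\le h$ and $d\ge4\sqrt{mh}$,*
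$$
\mathbb P\Big(\min_{[t-\delta,t]}X_1\le r-d\Big)\le\exp\big(A(m+R^2/h)-cd^2/\delta\big).
$$
*The time-reversed statement also holds.*

*Proof.* Put $\omega=\sqrt{h/m}$ and $E=m+R^2/h$. Let $B_j$, $1\le j\le2m$, be independent bridges from $r-R-j\omega$ to $r-j\omega$. Set
$$
Z_k=\mathbb P(B_k<\dots<B_1<r).
$$
Keeping each bridge within $\omega/3$ of its chord gives $Z_{2m}\ge e^{-AmE}$. Since $Z_m\le1$, some $k\in(m,2m]$ satisfies $Z_k/Z_{k-1}\ge e^{-AE}$.

Let $\mathcal E$ be the event that $B_k\le r-d$ somewhere on $[t-\delta,t]$. We have $k\omega\le d/2$. Independence and Lemma 1(a) therefore give
$$
\mathbb P(\mathcal E\mid B_k<\dots<B_1<r)\le\mathbb P(\mathcal E)\frac{Z_{k-1}}{Z_k}\le e^{AE-cd^2/\delta}.
$$
By the Gibbs property and Lemma 2, the given ensemble dominates the lowest lines of this conditioned family. The argument is symmetric in time. ∎

The second estimate says that lines crowded at two separate times must bulge downwards in between. It needs the following lemma.

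**Lemma 3.** *Let $\tau>0$, $N\in\mathbb N$ and $\varepsilon^2=\tau e^{-N}/2$. Take $m\ge20$ independent bridges on an interval of length at least $\tau$. Suppose each returns to its initial point, which lies in $[0,2\varepsilon\sqrt m]$. Then they avoid one another with probability at most $A^me^{-cNm^2}$.*

**Proposition 2.** *For every $\tau>0$ there are $\varepsilon>0$ and $m_0$ with the following property. Consider an ensemble of $m\ge m_0$ lines on an interval of length at least $\tau$, with no floor, any ceiling, and all endpoints at most $\varepsilon\sqrt m$. Then*
$$
\mathbb P\big(\min X_1>-\varepsilon\sqrt m\big)\le e^{-m}.
$$

*Proof.* Take $\varepsilon$ as in Lemma 3, with $N$ to be chosen. Write the interval as $[0,h]$ and put
$$
\ell=\varepsilon\sqrt m,\qquad\omega=\ell/m,\qquad\delta=\varepsilon^2,
$$
so that $\ell^2/\delta=\delta/\omega^2=m$.

Let $B_j$, $1\le j\le m$, be independent bridges from $2\ell-j\omega$ to itself, and set $Z_k=\mathbb P(B_k<\dots<B_1)$. Let $W_k$ be the lowest line of the ensemble formed from $B_1,\dots,B_k$. By Lemma 2 it suffices to bound $\alpha=\mathbb P(\min W_m>-\ell)$. The same lemma gives $\mathbb P(\min W_k>-\ell)\ge\alpha$ for $k\le m$.

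We estimate from below
$$
Z_{k+1}/Z_k=\mathbb P(B_{k+1}<W_k),
$$
where the two paths are independent. With probability at least $\alpha e^{-Am}$,
$$
W_k>-\ell\quad\text{and}\quad B_{k+1}<-2\ell\qquad\text{on }[\delta,h-\delta].\tag{8}
$$
Indeed, by (3), $B_{k+1}$ lies in $[-5\ell,-4\ell]$ at both $\delta$ and $h-\delta$ with probability at least $e^{-Am}$. Between these times we apply Lemma 1(b) with width $\ell$, taking $m_0$ so large that $T/\ell^2\le m$.

Let $Z_k'$ be the non-intersection probability of the bridges on $[0,\delta]$ from $2\ell-j\omega$ to $-\ell-j\omega$, $1\le j\le k$. Define $Z_k''$ on $[h-\delta,h]$ with the endpoints exchanged. Lemma 1(b), with width $\omega/3$, gives $Z_m',Z_m''\ge e^{-Am^2}$.

Condition on all paths on $[\delta,h-\delta]$, and assume (8). The two remaining time intervals are conditionally independent. On $[0,\delta]$, the ensemble of $k$ lines dominates the one ending at the points $-\ell-j\omega$, $j\le k$. The bridge $B_{k+1}$ is dominated by the one ending at $-\ell-(k+1)\omega$. Hence $B_{k+1}<W_k$ on $[0,\delta]$ with conditional probability at least $Z_{k+1}'/Z_k'$. Treating the last interval in the same way, we get
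$$
\frac{Z_{k+1}}{Z_k}\ge\alpha e^{-Am}\,\frac{Z_{k+1}'}{Z_k'}\,\frac{Z_{k+1}''}{Z_k''}.
$$
Multiplying over $k<m$ and using Lemma 3 yields
$$
\alpha^me^{-Am^2}\le Z_m\le A^me^{-cNm^2}.
$$
The constants do not depend on $N$, so a large $N$ gives $\alpha\le e^{-m}$. ∎

## 4 Needles

We now consider sequences of ensembles $X^k$ on $[0,T]$, without floor or ceiling. We put $X^k_m=+\infty$ if there are fewer than $m$ lines.

**Definition 3.** The sequence *converges to the needle at* $(t,x)\in[0,T]\times\mathbb R$ if, in probability,
$$
\min_{[0,T]}X_1^k\to x,\qquad\min_{|s-t|\ge h}X_1^k(s)\to+\infty\quad\text{for every }h>0.
$$
It is *admissible* if one of the following holds at each of the times $0$ and $T$: the lowest endpoint tends to $+\infty$, or all endpoints stay bounded while the number of lines tends to infinity.

To avoid repeated extraction of subsequences, fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and set
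$$
\pi_m(I,r)=\lim_{k\to\mathcal U}\mathbb P\big(\min_IX_m^k<r\big),\qquad\beta(I)=\sup_r\pi_1(I,r).
$$
Write $\pi(r)=\pi_1([0,T],r)$. If $\beta([0,T])>0$, define
$$
t_-=\inf\{t:\beta([0,t])>0\},\qquad t_+=\sup\{t:\beta([t,T])>0\}.
$$
Subadditivity of $\beta$ gives $t_-\le t_+$. We first show that lines must crowd together near the time at which the lowest one escapes to infinity.

**Lemma 4.** *Suppose that $\pi(r)\to0$ as $r\to-\infty$, that $X_1^k(T)\to+\infty$, and that $t_+>0$. Then, for $0<h<t_+$,*
$$
\lim_{m\to\infty}\pi_{m+1}\big([t_+-h,T],\,8\sqrt{mh}\big)=1.\tag{9}
$$
*The time-reversed statement holds at $t_-$.*

*Proof.* Put $r=8\sqrt{mh}$ and $t=\min(T,t_++\eta h/2)$, where $\eta\in(0,1)$ is a small constant. Then $\beta([t,T])=0$.

Consider the first $m$ lines on $[t-h,t]$, conditionally on everything else. Suppose that $X_{m+1}\ge r$ on this interval, that $X_1(t-h)\ge-r$, and that $X_1(t)\ge r$. Proposition 1 applies with $R=2r$, $d=r/2$ and $\delta=\eta h$. Its bound is at most $e^{-m}$ if $\eta=\eta(\Lambda)$ is small enough. Therefore
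$$
\pi_1([t_+-\eta h/2,T],r/2)\le\pi_{m+1}([t_+-h,T],r)+\pi(-r)+e^{-m}.
$$
Letting $m\to\infty$ and using (7), we obtain
$$
\beta([t_+-\eta h/2,T])\le\liminf_m\pi_{m+1}\big([t_+-h,T],8\sqrt{mh}\big)\le\lim_m\beta([t_+-h,T])^{m+1}.
$$
The left side is positive by the definition of $t_+$. Hence $\beta([t_+-h,T])=1$. Since $h$ is arbitrary, the left side also equals $1$, and (9) follows. ∎

**Corollary 1.** *Suppose the number $n$ of lines is fixed, all endpoints are at least $r$, and $X_1^k(T)\to+\infty$. Then $\min_{[t,T]}X_1^k\to+\infty$ in probability for every $t>0$. Moreover, $\mathbb P(\min X_1^k<r-d)\to0$ for every $d>0$. The time-reversed statement also holds.*

*Proof.* Proposition 1 on $[0,T]$ gives $\pi(-\infty)=0$. If the first claim failed, a subsequence would have $t_+\ge t$. This contradicts (9), because $X_{n+1}^k=+\infty$.

Proposition 1 on $[0,h]$, for small $h$, now bounds the upper limit of the last probability by $e^{An-cd^2/h}$. Let $h\downarrow0$. ∎

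**Theorem 1.** *Let $X^k$ be admissible. Suppose that, for some $r_0,r_1\in\mathbb R$,*
$$
\limsup_k\mathbb P(\min X_1^k<r_0)<1,\qquad\liminf_k\mathbb P(\min X_1^k<r_1)>0.\tag{10}
$$
*Then a subsequence converges to a needle.*

*Proof.* *Step 1: tightness from below.* For large $k$, all endpoints are at least $r_0$. Apply Proposition 1 to the first $m$ lines on the event $X_{m+1}\ge r_0$. Together with (7), this gives
$$
\pi(r_0-d)\le\pi(r_0)^{m+1}+e^{Am-cd^2/T},\qquad d\ge4\sqrt{mT}.
$$
Letting $d\to\infty$ and then $m\to\infty$ shows that $\pi(-\infty)=0$.

*Step 2: $t_-=t_+$.* Suppose $t_+-t_-=3\tau>0$. Take $\varepsilon$ from Proposition 2, and $h<\tau$ with $8\sqrt h\le\varepsilon$. Let $\mathcal E_m$ be the event that $X_m<\varepsilon\sqrt m$ at some time in $[0,t_-+h]$ and at some time in $[t_+-h,T]$. Then
$$
\lim_{m\to\infty}\lim_{k\to\mathcal U}\mathbb P(\mathcal E_m)=1.
$$
At an end where the endpoints tend to infinity, this follows from Lemma 4. At an end where they stay bounded, it is immediate.

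Fix a finite time grid. Let $\sigma$ be the first grid time in $[0,t_-+h]$ at which $X_m<\varepsilon\sqrt m$, and let $\sigma'$ be the last such grid time in $[t_+-h,T]$. The event $\{\sigma=s,\sigma'=s'\}$ depends only on the paths outside $(s,s')$, and $s'-s\ge\tau$. On this event, Proposition 2 applies to the first $m$ lines on $[s,s']$. Summing over $s,s'$ and refining the grid gives
$$
\mathbb P\big(\mathcal E_m,\ \min X_1>-\varepsilon\sqrt m\big)\le e^{-m}.
$$
For large $m$ this contradicts Step 1.

*Step 3: the height of the tip is deterministic.* Write $t=t_\pm$. Away from $t$, the lowest line tends to $+\infty$ along $\mathcal U$. Let
$$
r_*=\lim_{k\to\mathcal U}\min\{X_1^k(0),X_1^k(T)\}\in(-\infty,+\infty].
$$
Take $r<r_*$ and $d>0$. Proposition 1 on $[t-h,t+h]\cap[0,T]$, together with (7), gives for small $h$
$$
\pi(r-d)\le\pi(r)^{m+1}+e^{Am-cd^2/h}.
$$
Let $h\downarrow0$ and then $m\to\infty$. We find that either $\pi(r)=1$ or $\pi(r-d)=0$. Also $\pi(r)=1$ for $r>r_*$. By (10), $\pi$ therefore jumps from $0$ to $1$ at a finite point $x$.

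This proves convergence to the needle at $(t,x)$ along $\mathcal U$. Only countably many conditions are involved, so an ordinary subsequence converges too. ∎

**Proposition 3.** *For every $(t,x)\in D$, some sequence of ensembles, with all endpoints tending to $+\infty$, converges to the needle at $(t,x)$.*

*Proof.* Let $\chi_n:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,x]$ and to $0$ on $[x+1/n,\infty)$. For $z,y\ge x$, take $n$ lines from $z+(j-1)/n$ to $y+(j-1)/n$. The functions
$$
f_-(z,y)=\mathbb E\,\chi_n\big(\min_{[0,t]}X_1\big),\qquad f_+(z,y)=\mathbb E\,\chi_n\big(\min_{[t,T]}X_1\big)
$$
are continuous, and $f_-(x,y)=f_+(z,x)=1$.

By Corollary 1, for large $L$ we have $f_-(L,y)<1/4$ and $f_+(z,L)<1/4$ for all $z,y\ge x$. The Poincaré–Miranda theorem gives a point of $[x,L]^2$ at which $f_-=f_+=1/4$.

Choose such a point for each $n$ and pass to an admissible subsequence. Then $\mathbb P(\min X_1\le x)\le1/2$. On each of $[0,t]$ and $[t,T]$, the line $X_1$ goes below $x+1/n$ with probability at least $1/4$. Theorem 1 applies, and these inequalities force the needle to be at $(t,x)$. Since $0<t<T$, the endpoints tend to $+\infty$. ∎

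A needle is detected by an independent path.

**Lemma 5.** *Let $Y$ be a continuous process independent of the ensembles.*

*(a) Suppose $X^k$ converges to the needle at $(t,x)$ and $\mathbb P(Y_t=x)=0$. Then the indicators of $\{Y<X_1^k\text{ on }[0,T]\}$ and $\{Y_t<x\}$ agree with probability tending to one.*

*(b) If $\mathbb P(Y<X_1^k)$ has a limit in $(0,1)$, then (10) holds.*

*Proof.* If $Y_t<x$, then $Y$ is below the tip near time $t$, and is bounded elsewhere. If $Y_t>x$, then $Y$ exceeds $X_1^k$ where the latter attains its minimum. This gives (a).

For (b), take $r_0$ very negative and $r_1$ very large in the inequalities
$$
\mathbb P(Y<X_1^k)\le\mathbb P(\min X_1^k\ge r_0)+\mathbb P(\min Y<r_0),
$$
$$
1-\mathbb P(Y<X_1^k)\le\mathbb P(\min X_1^k<r_1)+\mathbb P(\max Y\ge r_1).\qquad∎
$$

The reflection $x\mapsto-x$ preserves the class of Gaussian kernels. All these results therefore have mirror images, in which the highest line forms a needle rising from $-\infty$.

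## 5 The Inverse Problem

### 5.1 One Transition Density

**Theorem 2.** *Let $p,\tilde p$ be Gaussian kernels. Then $P=\tilde P$ if and only if there are an increasing homeomorphism $\theta$ of $[0,T]$ and increasing homeomorphisms $\phi_t$ of $\mathbb R$, with $\phi_0=\phi_T=\mathrm{id}$, such that*
$$
(\phi_t)_*\big[p(s,x;t,y)\,dy\big]=\tilde p\big(\theta(s),\phi_s(x);\theta(t),y\big)\,dy\tag{11}
$$
*for all $0\le s<t\le T$ and $x\in\mathbb R$.*

*Proof.* Sufficiency is the case $s=0$, $t=T$. Assume $P=\tilde P$.

Let $Y$ be the bridge from $(0,z)$ to $(T,\xi)$. Let $X$ be an independent ensemble with initial points $z_i>z$ and final points $y_j>\xi$. By (6),
$$
P(z,\xi)\,\mathbb P(Y<X_1)=\frac{\det\begin{pmatrix}P(z,\xi)&P(z,y_j)\\P(z_i,\xi)&P(z_i,y_j)\end{pmatrix}}{\det[P(z_i,y_j)]}.\tag{12}
$$
Thus $\mathbb P(Y<X_1)$ is the same for both kernels.

Add an independent ensemble $X'$ with endpoints below those of $Y$. The probability that $Y$ stays between $X'$ and $X$ is also the same for both kernels. By (6), it is the determinant for all the endpoints together, divided by $P(z,\xi)$ and by the determinants for $X$ and $X'$.

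*Matching points.* Fix $(t,x)\in D$ and take the endpoints given by Proposition 3 for $p$. By Lemma 5(a), $\mathbb P(Y<X_1^k)\to\mathbb P(Y_t<x)\in(0,1)$. By (12), Lemma 5(b) and Theorem 1, a subsequence of the $\tilde p$-ensembles with the same endpoints converges to a needle at some $(s,y)$. Here $0<s<T$, since otherwise the limiting probability would be $0$ or $1$ whenever $z,\xi\ne y$. Hence
$$
\mathbb P(Y_t<x)=\mathbb P(\tilde Y_s<y)\qquad\text{for all }z,\xi.\tag{13}
$$

Call two points of $D$ *upper partners* if one sequence of endpoints, tending to $+\infty$, gives the needle at the first for $p$ and at the second for $\tilde p$. Define *lower partners* by reflection. By the preceding argument and symmetry, every point on either side has at least one partner of each kind.

Let $(t,x),(s,y)$ be upper partners, and let $(t',x'),(s',y')$ be lower partners. Using both ensembles at once gives
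$$
\mathbb P(Y_t<x,\ Y_{t'}>x')=\mathbb P(\tilde Y_s<y,\ \tilde Y_{s'}>y').\tag{14}
$$
Since $p>0$, the left side vanishes exactly when $t=t'$ and $x\le x'$. The right side has the analogous property.

Taking $(t',x')=(t,x)$ shows that $s=s'$. Then (13) and its mirror image give $\mathbb P(\tilde Y_s<y)+\mathbb P(\tilde Y_s>y')=1$, so $y=y'$. Thus each point has a unique partner, the same for both kinds. By symmetry, partnership is a bijection of $D$.

By (14), this bijection and its inverse preserve the relation "$t=t'$ and $x\le x'$". It therefore has the form $(t,x)\mapsto(\theta(t),\phi_t(x))$, where $\theta$ is a bijection of $(0,T)$ and each $\phi_t$ is an increasing bijection of $\mathbb R$.

*Matching the dynamics.* Let $U,\tilde U$ be the unconditioned processes started at $(0,z)$. By (14) and $P=\tilde P$,
$$
\big(\phi_t(U_t),\phi_{t'}(U_{t'}),U_T\big)\overset{\mathrm{law}}=\big(\tilde U_{\theta(t)},\tilde U_{\theta(t')},\tilde U_T\big).\tag{15}
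$$
Suppose $t<t'$ but $\theta(t)>\theta(t')$. Consider the conditional law of the third coordinate given the first two. By the Markov property, on the left it depends only on the second coordinate, and on the right only on the first. So $p(t',x';T,\cdot)$ would not depend on $x'$, contrary to (3).

Hence $\theta$ is increasing and extends to a homeomorphism of $[0,T]$. Disintegrating (15), and using continuity in the starting point, gives (11). ∎

### 5.2 From Nearby Spots to All Spots

From now on $p,\tilde p$ come from $a,\tilde a\in\mathcal Q$. Needles at time zero allow us to continue the data in the spot variable.

**Proposition 4.** *Suppose that, for some $z_0\in\mathbb R$,*

*(i) $\int_{-\infty}^{z_0}e^z(P-\tilde P)(z,\xi)\,dz=0$ for all $\xi$;*

*(ii) $(P-\tilde P)(z,\xi)=O(|z-z_0|^N)$ as $z\to z_0$, for every $N$, locally uniformly in $\xi$.*

*Then $P=\tilde P$.*

*Proof.* Fix $x<z_0$ and $n>1/(z_0-x)$, and let $\chi_n$ be as in Proposition 3. Consider $n$ lines from $z_j=z_0+(j-1)\gamma$ to $y_j=y+(j-1)/n$, where $0<\gamma\le1/n$.

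For the kernel $p$, the quantity $\mathbb E\chi_n(\min X_1)$ equals $1$ at $y=x$. By Corollary 1 it tends to $0$ as $y\to\infty$, uniformly in $\gamma$. So it equals $1/2$ at some $y=y(n,\gamma)\in[x,L_n]$, with $L_n$ independent of $\gamma$.

Put $\rho(\xi)=\int_{-\infty}^{z_0}e^zP(z,\xi)\,dz$, which is common to both kernels by (i). Let $Y$ be a bridge to $(T,\xi)$ whose initial point has density $e^zP(z,\xi)\mathbf 1_{\{z<z_0\}}/\rho(\xi)$. Define $\tilde Y$ likewise. For $\xi<y$, integration of (12) gives
$$
\rho(\xi)\,\mathbb P(Y<X_1)=\frac{\det\begin{pmatrix}\rho(\xi)&\rho(y_j)\\P(z_i,\xi)&P(z_i,y_j)\end{pmatrix}}{\det[P(z_i,y_j)]}.\tag{16}
$$

For small $\gamma$, the denominator is at least $c_n\gamma^{A_n}$, for either kernel and uniformly in $y\in[x,L_n]$. To see this, use (6) and the times $t_i=4^i\gamma^2\le T/2$, $i\ge0$. Require the $j$th bridge to be within $2^i\gamma/8$ of $z_0+(j-1)2^i\gamma$ at time $t_i$, and within $2^i\gamma/8$ of its chord on the preceding step. These requirements keep the bridges apart. By (3) and Lemma 1(b), each of the $O(\log(1/\gamma))$ steps costs a factor bounded below independently of $\gamma$. So does keeping the bridges apart on the remaining interval, since their spacing is by then bounded below.

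By (ii), we can therefore choose $\gamma=\gamma_n$ so that the right sides of (16) for $p$ and $\tilde p$ differ by at most $1/n$ for $|\xi|\le n$.

Pass to an admissible subsequence and apply Theorem 1 to $p$. The initial points are bounded and $\mathbb E\chi_n(\min X_1)=1/2$, so the needle is at $(0,x)$. In particular, the final points tend to infinity. Hence
$$
\lim\mathbb P(\tilde Y<\tilde X_1)=\lim\mathbb P(Y<X_1)=\mathbb P(Y_0<x)\in(0,1).
$$
By Lemma 5(b) and Theorem 1, a further subsequence for $\tilde p$ converges to a needle at some $(0,x')$ with $x'\le z_0$. Thus $\mathbb P(Y_0<x)=\mathbb P(\tilde Y_0<x')$ for all $\xi$. Taking complements,
$$
\int_x^{z_0}e^zP(z,\xi)\,dz=\int_{x'}^{z_0}e^z\tilde P(z,\xi)\,dz .
$$
Integration in $\xi$ gives $x'=x$. Differentiation in $x$ then gives $P(x,\cdot)=\tilde P(x,\cdot)$ for all $x<z_0$.

By (4), condition (i) also holds for the integral over $(z_0,\infty)$. The mirror argument treats $x>z_0$. ∎

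### 5.3 Identification of the Local Volatility

**Theorem 3.** *Let $a,\tilde a\in\mathcal Q$, and let $J\subset(0,\infty)$ be a nonempty open interval. Then*
$$
C(0,S;T,K)=\tilde C(0,S;T,K)\qquad\text{for all }S\in J,\ K>0\tag{17}
$$
*if and only if there is an increasing bi-Lipschitz bijection $\theta$ of $[0,T]$ such that*
$$
a(t,y)=\theta'(t)\,\tilde a(\theta(t),y)\qquad\text{a.e. in }D.\tag{18}
$$
*If in addition $C(0,S_*;t,K_*)=\tilde C(0,S_*;t,K_*)$ for one pair $S_*,K_*>0$ and all $t\in(0,T)$, then $a=\tilde a$ a.e.*

*Proof.* Condition (18) implies (17) by a change of time in (2).

Assume (17). Differentiating (5) gives the hypotheses of Proposition 4 at any $z_0\in\log J$. Hence $P=\tilde P$, and Theorem 2 applies. Integrate (11), with $s=0$, against $e^x\,dx$. By (4), $\phi_t$ preserves the measure $e^y\,dy$. Being increasing, it is the identity. Therefore
$$
p(s,x;t,y)=\tilde p(\theta(s),x;\theta(t),y).\tag{19}
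$$

*Regularity of the clock.* Fix a spot $S$, let $u,v$ be as in Section 2, and put $w=e^{-y}v$. By (4),
$$
w(t,y)=\frac{\int_{-\infty}^{\log S}e^xp(0,x;t,y)\,dx}{\int_{\mathbb R}e^xp(0,x;t,y)\,dx}.
$$
Positivity of the $2\times2$ minors of $p$ shows that $w$ decreases in $y$. By (3), its limits are $1$ and $0$. Since $u_t=-ae^yw_y$, the function
$$
M(t)=\int e^{-y}\big(u(t,y)-u(0,y)\big)\,dy
$$
satisfies $a_1(t-s)\le M(t)-M(s)\le a_2(t-s)$ for $s<t$. The same holds for $\tilde M$, and (19) gives $M=\tilde M\circ\theta$. Thus $\theta$ is bi-Lipschitz.

*Recovery of the coefficient.* Let $\hat a$ be the right side of (18). By (19), the equations (2) for $a$ and $\hat a$ have the same fundamental solution. By Duhamel's formula, their solutions with zero initial value and a common source in $C_c^\infty(D)$ coincide. The energy estimate extends this to all sources in $L^2(0,T;H^{-1})$.

For $\zeta\in C_c^\infty(D)$, take the source $\zeta_t-(a(\zeta_y-\zeta))_y$. Then $\zeta$ solves both problems, so
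$$
\big((a-\hat a)(\zeta_y-\zeta)\big)_y=0.
$$
The function being differentiated has compact support, and hence vanishes. Choosing $\zeta=1$ on an arbitrary compact rectangle gives (18).

*Fixing the clock.* We show that call prices increase strictly with maturity. By (4) and (5), we have $C(s,S;t,K)>0$ and
$$
C(s,S;t,K)-(S-K)=\int_{\log S}^\infty\int_{-\infty}^{\log K}e^xp(s,x;t,y)\,dy\,dx>0.
$$
Let $\mu_s$ be the probability measure with tail function $w(s,\cdot)$. For $s<t$, the Chapman–Kolmogorov equation gives
$$
C(0,S;t,K)=\int C(s,e^x;t,K)\,\mu_s(dx)>\int(e^x-K)^+\mu_s(dx)=C(0,S;s,K).
$$
The additional hypothesis and (19) say that $\tilde C(0,S_*;t,K_*)=\tilde C(0,S_*;\theta(t),K_*)$. Hence $\theta(t)=t$. ∎

In a market, different spots are seen at different dates. The next theorem uses only such observations.

**Theorem 4.** *Let $a,\tilde a\in\mathcal Q$ be smooth on $[0,T]\times\mathbb R$, with bounded derivatives of all orders. Let $0<t_0<T$, and let $(S_t)_{0\le t\le t_0}$ be a positive continuous path with*
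$$
\limsup_{t\downarrow0}\frac{S_t-S_0}{\sqrt t}=+\infty,\qquad\liminf_{t\downarrow0}\frac{S_t-S_0}{\sqrt t}=-\infty.\tag{20}
$$
*If $C(t,S_t;T,K)=\tilde C(t,S_t;T,K)$ for all $t\in[0,t_0]$ and $K>0$, then (18) holds on the whole strip $D$.*

By the law of the iterated logarithm, almost every price path of the model satisfies (20). This remains true under any equivalent probability measure.

*Proof.* Under these assumptions, the fundamental solutions are smooth for $s<t$, with Gaussian bounds on their derivatives [13, Chapter 9]. Thus
$$
V(t,z,\xi)=\int_{-\infty}^ze^x(p-\tilde p)(t,x;T,\xi)\,dx
$$
is smooth for $0\le t<T$. Differentiating the data in $K$ gives $V(t,\log S_t,\xi)=0$.

Put $z_0=\log S_0$ and fix $\xi$. Suppose the Taylor series of $V(\cdot,\cdot,\xi)$ at $(0,z_0)$ is nonzero. Let $H(t,z-z_0)$ be its homogeneous part of lowest degree $d$, where $t$ has weight two.

By (20) and continuity, for every $\lambda\in\mathbb R$ there are times $t_i\downarrow0$ with $\log S_{t_i}-z_0=\lambda\sqrt{t_i}$. Then
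$$
0=t_i^{-d/2}\,V(t_i,\log S_{t_i},\xi)\longrightarrow H(1,\lambda).
$$
So $H=0$, a contradiction. Hence $V$ vanishes to infinite order at $(0,z_0)$, for every $\xi$. This gives (i) of Proposition 4, and Taylor's formula gives (ii). Therefore $P=\tilde P$, and Theorem 3 applies. ∎

Finally, uniqueness makes Tikhonov regularization consistent for these data. Let $Q=\mathcal Q\cap(a_0+H^{1+\varepsilon}(D))$ be the admissible set of [1], with $a_0\in\mathcal Q$ and $\varepsilon>0$. For bounded $J$, define
$$
F(a)=\big(C(0,\cdot\,;T,\cdot),\ C(0,S_*;\cdot,K_*)\big)\in L^2(J\times(0,\infty))\times L^2(0,T).
$$

**Corollary 2.** *Let $a^\dagger\in Q$ and $\|g^\delta-F(a^\dagger)\|\le\delta$. Suppose $\alpha\to0$ and $\delta^2/\alpha\to0$ as $\delta\to0$. Then minimizers over $Q$ of*
$$
\|F(a)-g^\delta\|^2+\alpha\|a-a_0\|_{H^{1+\varepsilon}}^2
$$
*exist and converge to $a^\dagger$ in the $H^{1+\varepsilon}(D)$ norm.*

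*Proof.* The set $Q$ is closed and convex. A weakly convergent sequence $a^k\rightharpoonup a$ in $Q$ converges locally in measure. For each spot, the energy estimate gives
$$
\sup_t\|v^k(t)-v(t)\|_{L^2}\le\mathrm{const}\,\|(a^k-a)(v_y-v)\|_{L^2(D)}\to0.
$$
The uniform bounds (3) and dominated convergence imply $F(a^k)\to F(a)$. Thus $F$ is continuous and weakly sequentially closed.

For such operators, Tikhonov minimizers exist and converge under the stated parameter choice whenever the exact solution is unique [11, Section 10.2]. Theorem 3 gives uniqueness. ∎

## 6 Conclusions

Suppose one measurable local volatility, bounded between positive constants, generates the prices at all spots. Then one maturity, all strikes and a small range of spots determine the surface up to a change of clock. For smooth surfaces with bounded derivatives, a short history of that maturity does the same. This settles the identifiability side of the single-curve problem for futures raised in [1], within that model.

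The uniqueness theorems concern exact prices, and the proofs use arbitrarily remote strikes. Corollary 2 gives convergence under noise, but we have proved no rate.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

(a) Let $\mathbb W_x^y$ be the bridge law on an interval of length $\delta$ ending at time $t$, multiplied by the transition density. Stop the unconditioned process $U$ at the first time $\sigma$ at which $|U-y|\ge d$. Then
$$
\mathbb W_x^y(\max|Y-y|\ge d)=\mathbb E[p(\sigma,U_\sigma;t,y);\ \sigma<t]\le A\delta^{-1/2}e^{-cd^2/\delta}.
$$
For $d^2\ge\Lambda\delta$, this follows from (3), because $r\mapsto r^{-1/2}e^{-d^2/(\Lambda r)}$ increases on $(0,\delta]$. For smaller $d$, it follows from the bound on the total mass.

Taking a geometric mean with the bound on the total mass improves the right side to
$$
A\delta^{-1/2}e^{-c(d^2+|x-y|^2)/\delta}.
$$
The same estimate holds for $\max|Y-x|$, as one sees by separating the cases $|x-y|\le d/2$ and $|x-y|>d/2$.

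If $\delta\le h/2$, integrate this estimate over the intermediate endpoint. The transition density over the rest of the interval is at most $Ah^{-1/2}$. If $\delta>h/2$, use the estimate on the whole interval. In both cases, divide by $p(s,x;t,y)\ge ch^{-1/2}e^{-\Lambda R^2/h}$.

(b) Split the interval into $N=\lceil1+R^2/h+\kappa h/\omega^2\rceil$ steps of length $\Delta$. The chord moves by at most $\sqrt\Delta$ in each step. By (3), the bridge is within $\sqrt\Delta$ of the chord at all grid times with probability at least $c^N$.

Given these values, the pieces are independent bridges. For large $\kappa=\kappa(\Lambda)$, part (a) shows that each stays within $\omega/2$ of its final point with probability at least $1/2$. We may also assume $2\sqrt\Delta<\omega/2$. The claim follows. ∎

### A.2 Proof of Lemma 2

We use Holley's inequality in the following form [16]. If probability densities $f,g$ on $\mathbb R^N$ satisfy
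$$
f(\xi)g(\xi')\le f(\xi\wedge\xi')\,g(\xi\vee\xi')\qquad\text{for all }\xi,\xi',
$$
then $g$ stochastically dominates $f$.

Condition the bridges only at a finite set of times, requiring gaps of at least $\epsilon$ between neighboring lines and from the floor and ceiling. Take $\epsilon$ so small that the conditioning has positive probability. The density of the grid values is a product of transition densities and indicators of constraints. The $2\times2$ minors of $p$ are positive, and the constraints are compatible with $\wedge$ and $\vee$. So the densities for the lower and the higher data satisfy Holley's condition.

Refine the grid to a dense set, and then let $\epsilon\downarrow0$. In both limits the conditioning events converge monotonically, so the conditioned laws converge in total variation. This proves the first assertion.

For (7), condition on $X_1,\dots,X_{m-1}$. The remaining lines dominate the ensemble without floor or ceiling that has the endpoints of $X_1,\dots,X_{n-m+1}$. That ensemble in turn dominates the unconditional law of $(X_1,\dots,X_{n-m+1})$. Hence
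$$
\mathbb P\big(\min_IX_m<r\mid X_1,\dots,X_{m-1}\big)\le\mathbb P\big(\min_IX_1<r\big).
$$
Since $\min_IX_m<r$ implies $\min_IX_{m-1}<r$, induction gives (7). ∎

### A.3 Proof of Lemma 3

Shift the time interval to start at $0$. On its first half, each bridge has density at most $A$ with respect to the unconditioned process. It therefore suffices to show that independent unconditioned processes $U_1,\dots,U_m$ avoid one another on $[0,\tau/2]$ with probability at most $2e^{-cNm^2}$.

Put $M=Nm$ and $t_i=\varepsilon^2(1+1/m)^i$, so that $t_M\le\tau/2$. Write $\Delta_i=t_{i+1}-t_i=t_i/m$. Call a step $0\le i<M$ *crowded* if
$$
\sum_jU_j(t_i)^2\le\kappa m^2t_i,
$$
where $\kappa=\kappa(\Lambda)$ is chosen below.

*Many crowded steps.* At a crowded step, at least $m/2$ processes lie in an interval of length $2\sqrt{2\kappa}\,m\sqrt{\Delta_i}$. Pairing neighbors gives at least $m/10$ disjoint pairs at distance at most $20\sqrt{2\kappa\Delta_i}$. By (3), these pairs reverse their order during the step independently, each with probability bounded below in terms of $\kappa$ and $\Lambda$.

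So a crowded step passes without a meeting with conditional probability at most $e^{-c_\kappa m}$. The probability of no meeting and at least $M/2$ crowded steps is therefore at most $e^{-c_\kappa mM/2}$.

*Few crowded steps.* For one process $U$, put $\zeta_i=U(t_i)/\sqrt{t_i}$ and
$$
g_0=\frac{U(t_0)-U(0)}{\sqrt{t_0}},\qquad g_{i+1}=\frac{U(t_{i+1})-U(t_i)}{\sqrt{\Delta_i}}.
$$
Then $|\zeta_0|\le2\sqrt m+|g_0|$ and
$$
\zeta_{i+1}=(1+1/m)^{-1/2}\big(\zeta_i+g_{i+1}/\sqrt m\big).
$$
Young's convolution inequality gives
$$
\sum_{i<M}\zeta_i^2\le Am\Big(m+\sum_{i<M}g_i^2\Big).
$$
Let $G$ be the sum of the $mM$ terms $g_i^2$ over all processes. If fewer than $M/2$ steps are crowded, then $\kappa m^2M/2\le Am(m^2+G)$. Since $M\ge m$, this implies
$$
G\ge\big(\kappa/(2A)-1\big)mM.
$$
By (3) and the Markov property, $\mathbb Ee^{cG}\le A^{mM}$. For large $\kappa$, the last event therefore has probability at most $e^{-mM}$. Adding the two bounds proves the lemma. ∎
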